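\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ud}{\mathrm d}
\newcommand{\old}{\theta_{\mathrm{old}}}
\newcommand{\SEPO}{\texttt{SEPO}}

\title{A Short Convergence Proof for Policy Gradient\\ Fine-Tuning of Discrete Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score Entropy Policy Optimization (\SEPO) fine-tunes a discrete diffusion model by alternating sampling and policy gradient steps. Zekri and Boull\'e showed that, in continuous time, the squared gradient of its loss has average $\mathcal O(1/\sqrt S)$ over a horizon $S$. Their proof tracks the sampling error through a log-Sobolev inequality, Gr\"onwall's lemma and a series of integral estimates. We give a self-contained proof of about one page that needs none of these: we add the $\chi^2$ divergence of the sampler to the loss and differentiate the sum. The proof does not require the gradient estimator to be bounded. It also improves the rate to $o(1/\sqrt S)$, and gives $\mathcal O(1/S)$ for a small constant step size.
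\end{abstract}

\section{Introduction}

Discrete diffusion models generate sequences, such as text or DNA, by reversing a noising Markov chain on a finite space \citep{campbell,lou}. To adapt a pretrained model to a reward that may not be differentiable, \citet{zb} introduced the policy gradient algorithm \SEPO. Their main guarantee \citep[Thm.~3.5]{zb} concerns a continuous-time model in which the sampler and the parameters evolve together. It states that the average squared gradient of the loss over $[0,S]$ is $\mathcal O(1/\sqrt S)$.

The difficulty is that the two evolutions disturb each other. Each parameter update moves the target of the sampler, and the lag of the sampler biases the next update. The original proof, which is the only one we know of, estimates this lag as a function of time and then integrates the estimate against the step size.

We show that the decay rate of the lag is not needed. If the sampler has relative error $\omega$ and the step size is $\beta$, the two disturbances together cost at most a multiple of $\beta\omega^2$, while sampling dissipates at least a multiple of $\omega^2$. Once $\beta$ is small, the dissipation absorbs both.

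\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=*,label={\arabic*)}]
\item We prove the convergence theorem for \SEPO{} from \textbf{three elementary estimates and one completed square} (Theorem~\ref{thm:main}). No result on gradient flows, functional inequalities or mixing is invoked.
\item We avoid two inputs of the original proof that are absent from its stated assumptions: a bound on the gradient estimator, and a log-Sobolev constant valid along the whole trajectory.
\item We read off two sharper rates from the same inequality (Corollary~\ref{cor:rates}).
\end{enumerate}

\section{Background and preliminaries}

\subsection{Related works}

\paragraph{Optimization through sampling.}
\citet[Sec.~4.1]{marion} obtain the rate $\mathcal O((\ln S)^2/\sqrt S)$ for Langevin samplers, assuming a uniform log-Sobolev inequality and a bounded estimator. \citet[App.~C.6]{zb} adapt that argument to finite spaces and remove the logarithm. They use the gradient flow structure of \citet{maas}, a log-Sobolev inequality from \citet{dsc} and Pinsker's inequality to reach a differential inequality for $\sqrt{\KL}$. They then solve it, square the solution, and bound a convolution by splitting it at a time-dependent point. We keep their outer strategy, which is to bound the integral of the squared gradient weighted by the step size, and use none of these intermediate steps.

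\paragraph{Composite Lyapunov functions.}
Adding the error of a fast variable to the objective of a slow one is a classical idea from singular perturbation theory \citep{saberi}. It is standard in bilevel optimization \citep{chen}, and the free energy of \citet{neal} is likewise a loss plus a divergence. The closest argument to ours is that of \citet[Thm.~III.2]{hauswirth} for feedback optimization, whose proof rests on counterparts of the three estimates in Lemma~\ref{lem:three}. They assume uniform exponential stability and compact level sets, obtain the error term from a converse Lyapunov theorem, tune its weight, and conclude without a rate. Here the error term is explicit, there is no weight to tune, and the uniform dissipation is proved directly.

\paragraph{Markov chains with a moving target.}
Differentiating an $L^2$ norm of the density with respect to a moving equilibrium is a technique from simulated annealing \citep{holley}. The Dirichlet form identity \eqref{eq:dirichlet} is standard, and our lower bound on it is the crudest form of the path method \citep{holley,ds}.

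\subsection{Discrete diffusion}\label{sec:diffusion}

Let $\cX$ be a finite set with $d\ge2$ elements and let $\Delta_d$ be its probability simplex. A \emph{rate matrix} has nonnegative off-diagonal entries and columns summing to zero. Its entry $(x,y)$ is the rate of jumping from $y$ to $x$.

\paragraph{Forward process.}
Write $Q$ for the rate matrix of the noising process at the fixed noise level where rewards are evaluated. It does not depend on the parameter $\theta\in\R^p$. Two distinct states $x,y$ are \emph{neighbors} if $Q(x,y)>0$ or $Q(y,x)>0$. We denote by $a$ the smallest positive entry of $Q$.

\paragraph{Corrector chain.}
The learned reverse rate matrix $\overline Q^\theta$ is obtained by multiplying forward rates by learned scores, so it also jumps only between neighbors. Samples from the model distribution $\pi_\theta$ are produced by running the corrector chain
\[
L_\theta:=Q+\overline Q^\theta
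\]
to equilibrium. In the notation of \citet{zb}, $Q=Q_{T-T_0}$ and $L_\theta=Q^{c,\theta}_{T-T_0}$. The premise of their analysis is that this chain has limit law $\pi_\theta$ \citep[Sec.~3.3]{zb}, that is,
\begin{equation}\label{eq:stationary}
\pi_\theta\text{ is the only }q\in\Delta_d\text{ with }L_\theta q=0.
\end{equation}
Their log-Sobolev inequality presupposes this. It holds for uniform or masking noise when the scores equal the ratios $\pi_\theta(y)/\pi_\theta(x)$, because $L_\theta$ is then irreducible and reversible with respect to $\pi_\theta$. We will use neither exact scores nor reversibility.

\subsection{Fine-tuning as a coupled flow}\label{sec:flow}

Let $\ell:\R^p\to\R$ be the fine-tuning loss, denoted $\ell^A$ by \citet{zb}. Let $\Gamma(q,\theta)\in\R^p$ be the policy gradient computed from samples of law $q$. As in their analysis, $\ell$ and $\pi_\theta$ are differentiable in $\theta$, and
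\begin{equation}\label{eq:loss}
\Gamma(\pi_\theta,\theta)=\nabla\ell(\theta),\qquad \inf\ell>-\infty.
\end{equation}
The infimum appears in their final bound, and it is finite for any expected reward on $\cX$, with or without a $\KL$ penalty. \SEPO{} is modeled by a differentiable curve $(q_s,\theta_s)_{s\ge0}$ in $\Delta_d\times\R^p$ that solves
\begin{equation}\label{eq:flow}
\dot q_s=L_{\theta_s}q_s,\qquad \dot\theta_s=-\beta_s\,\Gamma(q_s,\theta_s),
\end{equation}
where $\beta_s>0$ is the step size. We work in this setting throughout. Appendix~\ref{app:examples} shows that the theorem would be false without \eqref{eq:stationary} or without the lower bound on $\ell$.

\section{Methods}

\subsection{A Lyapunov function for \SEPO}

We make the two assumptions of \citet[Sec.~3.4]{zb}, where $\|\cdot\|$ is the Euclidean norm.

\begin{asm}\label{asm:pi}
For some $C\ge0$ and $\varepsilon>0$, the bounds $\|\nabla_\theta\pi_\theta(x)\|\le C$ and $\pi_\theta(x)>\varepsilon$ hold for every $x\in\cX$ and $\theta\in\R^p$.
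\end{asm}

\begin{asm}\label{asm:gamma}
For some $C_\Gamma\ge0$, the bound $\|\Gamma(q,\theta)-\Gamma(q',\theta)\|\le C_\Gamma\sqrt{\KL(q\|q')}$ holds for every $q,q'\in\Delta_d$ and $\theta\in\R^p$.
\end{asm}

The first limits how fast the target moves, and the second limits the bias caused by an inexact sampler. Given $(q,\theta)\in\Delta_d\times\R^p$, define the density, the relative error and the $\chi^2$ divergence by
\[
h:=\frac{q}{\pi_\theta},\qquad \omega:=\max_x|h(x)-1|,\qquad
W(q,\theta):=\sum_x\frac{q(x)^2}{\pi_\theta(x)}-1=\sum_x\pi_\theta(x)\big(h(x)-1\big)^2.
\]
Both $\omega$ and $W$ lie in $[0,1/\varepsilon]$. Our Lyapunov function is $\ell+W$. The next lemma, in which time plays no role, controls every error term in its derivative.

\begin{lem}[Three estimates]\label{lem:three}
Under Assumptions~\ref{asm:pi} and~\ref{asm:gamma}, with $\kappa:=a\varepsilon/d^2$, every $(q,\theta)\in\Delta_d\times\R^p$ satisfies
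\begin{enumerate}[label={\upshape(\roman*)}]
\item $\|\Gamma(q,\theta)-\nabla\ell(\theta)\|\le C_\Gamma\,\omega$,
\item $\|\nabla_\theta W(q,\theta)\|\le (2C/\varepsilon)\,\omega$,
\item $2\langle h,L_\theta q\rangle\le-\kappa\,\omega^2$.
\end{enumerate}
\end{lem}

The constant in (iii) is uniform in $\theta$ because, whatever the scores are, the corrector jumps at least as fast as the fixed chain $Q$.

\subsection{Convergence bounds}

Set $M:=C_\Gamma^2+4C^2/\varepsilon^2$ and $B:=\ell(\theta_0)-\inf\ell+1/\varepsilon$. The following is Theorem~3.5 of \citet{zb}, with an explicit constant.

\begin{thm}[Convergence of \SEPO]\label{thm:main}
Suppose that Assumptions~\ref{asm:pi} and~\ref{asm:gamma} hold, and that $(q_s,\theta_s)$ solves \eqref{eq:flow} with $\beta_s=\min(1,1/\sqrt s)$. Then, for every $S\ge1$,
\[
\frac1S\int_0^S\|\nabla\ell(\theta_s)\|^2\,\ud s\le\frac{c}{\sqrt S},
\qquad\text{where } c:=2B+\frac{M^3}{4\kappa^2\varepsilon^2}.
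\]
\end{thm}

The same proof gives slightly more.

\begin{cor}[Sharper rates]\label{cor:rates}
The average in Theorem~\ref{thm:main} is $o(1/\sqrt S)$ as $S\to\infty$. If the step size is instead a constant $\beta>0$ with $M\beta\le2\kappa$, the average is at most $2B/(\beta S)$.
\end{cor}

For the decreasing step size, the exponent $1/2$ cannot be increased (Appendix~\ref{app:examples}).

\section{Conclusion}

The convergence of the \SEPO{} flow follows from a single differential inequality for the loss plus the $\chi^2$ divergence of the sampler. Like the original theorem, the result concerns the continuous-time model, and does not account for discretization or Monte Carlo error. We have not optimized the constant. As in the original proof, it depends on $1/\varepsilon$, which exceeds the number of states.

\begin{thebibliography}{99}

\bibitem[Campbell et~al.(2022)]{campbell}
A.~Campbell, J.~Benton, V.~De~Bortoli, T.~Rainforth, G.~Deligiannidis, and A.~Doucet.
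A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.

\bibitem[Chen et~al.(2021)]{chen}
T.~Chen, Y.~Sun, and W.~Yin.
Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781, 2021.

\bibitem[Diaconis and Saloff-Coste(1996)]{dsc}
P.~Diaconis and L.~Saloff-Coste.
Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6(3), 1996.

\bibitem[Diaconis and Stroock(1991)]{ds}
P.~Diaconis and D.~Stroock.
Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.}, 1(1), 1991.

\bibitem[Hauswirth et~al.(2021)]{hauswirth}
A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler.
Timescale separation in autonomous optimization. \emph{IEEE Trans. Automat. Control}, 66(2), 2021. arXiv:1905.06291.

\bibitem[Holley and Stroock(1988)]{holley}
R.~Holley and D.~Stroock.
Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 115, 1988.

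\bibitem[Lou et~al.(2024)]{lou}
A.~Lou, C.~Meng, and S.~Ermon.
Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.

\bibitem[Maas(2011)]{maas}
J.~Maas.
Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.}, 261(8), 2011.

\bibitem[Marion et~al.(2025)]{marion}
P.~Marion, A.~Korba, P.~Bartlett, M.~Blondel, V.~De~Bortoli, A.~Doucet, F.~Llinares-L\'opez, C.~Paquette, and Q.~Berthet.
Implicit Diffusion: Efficient optimization through stochastic sampling. \emph{AISTATS}, 2025. arXiv:2402.05468.

\bibitem[Neal and Hinton(1998)]{neal}
R.~M. Neal and G.~E. Hinton.
A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 1998.

\bibitem[Saberi and Khalil(1984)]{saberi}
A.~Saberi and H.~Khalil.
Quadratic-type Lyapunov functions for singularly perturbed systems. \emph{IEEE Trans. Automat. Control}, 29(6), 1984.

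\bibitem[Zekri and Boull\'e(2025)]{zb}
O.~Zekri and N.~Boull\'e.
Fine-tuning discrete diffusion models with policy gradient methods. \emph{NeurIPS}, 2025. arXiv:2502.01384.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendices~\ref{app:lemma} and~\ref{app:main} form the entire proof of Theorem~\ref{thm:main}, and Appendix~\ref{app:cor} proves the corollary. Appendix~\ref{app:supp} is independent of them. It gives the examples mentioned above and a joint proof of the two other theorems of \citet{zb}.

\section{Proofs of the results}

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:lemma}

Write $\pi=\pi_\theta$ and $L=L_\theta$.

\paragraph{(i) Bias of the gradient.}
Since $\log h\le h-1$, we have $\KL(q\|\pi)\le\sum_xq(x)(h(x)-1)=W\le\omega^2$. Now apply Assumption~\ref{asm:gamma} with $q'=\pi$, and use \eqref{eq:loss}.

\paragraph{(ii) Motion of the target.}
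Since $\sum_x\nabla_\theta\pi(x)=0$,
\[
\nabla_\theta W=-\sum_xh(x)^2\,\nabla_\theta\pi(x)=-\sum_x\big(h(x)-1\big)\big(h(x)+1\big)\nabla_\theta\pi(x).
\]
The claim follows from $\sum_x(h(x)+1)\le\sum_x(q(x)+\pi(x))/\varepsilon=2/\varepsilon$.

\paragraph{(iii) Dissipation.}
We have
\begin{equation}\label{eq:dirichlet}
-2\langle h,Lq\rangle=\sum_{x,y}L(x,y)\,\pi(y)\,\big(h(x)-h(y)\big)^2.
\end{equation}
Indeed, on expanding the square, the terms in $h(x)^2$ sum to zero because $L\pi=0$, and those in $h(y)^2$ because the columns of $L$ sum to zero. All summands in \eqref{eq:dirichlet} are nonnegative, so it suffices to find one that is at least $\kappa\omega^2$.

The neighbor graph is connected. Otherwise $L$ would be block diagonal, and conditioning $\pi$ on one component would give a second stationary law, contrary to \eqref{eq:stationary}. Also $\max h-\min h\ge\omega$, because $h$ has mean $1$ under $\pi$. Join a minimizer of $h$ to a maximizer by a path with fewer than $d$ edges. If $\omega>0$, some edge $\{x,y\}$ of this path has $|h(x)-h(y)|\ge\omega/d$. In one of its two orientations, $L(x,y)\ge Q(x,y)\ge a$, and that summand is at least $a\varepsilon\omega^2/d^2$. \qed

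\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Evolution of the Lyapunov function.}
Let $V_s:=\ell(\theta_s)+W(q_s,\theta_s)$. At the point $(q_s,\theta_s)$, put $g:=\nabla\ell$, $u:=\nabla_\theta W$ and $v:=\Gamma-g$. By the chain rule and \eqref{eq:flow},
\[
\dot V_s=2\langle h,L_{\theta_s}q_s\rangle-\beta_s\langle g+u,\,g+v\rangle.
\]
Completing the square and using (i) and (ii) of Lemma~\ref{lem:three},
\[
2\langle g+u,\,g+v\rangle=\|g\|^2+\|g+u+v\|^2-\|u\|^2-\|v\|^2\ge\|g\|^2-M\omega^2.
\]
Together with (iii), this gives, for any step size $\beta_s>0$,
\begin{equation}\label{eq:key}
\beta_s\|\nabla\ell(\theta_s)\|^2\le-2\dot V_s+(M\beta_s-2\kappa)\,\omega^2.
\end{equation}

\paragraph{Integration.}
For $\beta_s=\min(1,1/\sqrt s)$, the last term never exceeds $M/\varepsilon^2$, and it is nonpositive once $s\ge(M/2\kappa)^2$. Moreover $V_0-V_S\le B$, because $0\le W\le1/\varepsilon$. Integrating\footnote{Continuity of $\dot V_s$ is not needed. By \eqref{eq:key}, $\dot V_s$ is bounded above, so $V_s$ is a nonincreasing function plus a linear one, and $-\int_0^S\dot V_s\,\ud s\le V_0-V_S$.} \eqref{eq:key} therefore yields
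\begin{equation}\label{eq:energy}
\int_0^S\beta_s\|\nabla\ell(\theta_s)\|^2\,\ud s\le2B+\frac{M}{\varepsilon^2}\Big(\frac{M}{2\kappa}\Big)^2=c .
\end{equation}
For $S\ge1$ we have $\beta_s\ge1/\sqrt S$ on $[0,S]$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

By \eqref{eq:energy}, $\beta_s\|\nabla\ell(\theta_s)\|^2$ is integrable on $[0,\infty)$. For $S\ge1$ it dominates $S^{-1/2}\,\mathbf 1_{s\le S}\,\|\nabla\ell(\theta_s)\|^2$, which tends to zero pointwise as $S\to\infty$. Dominated convergence gives the first claim. For a constant step with $M\beta\le2\kappa$, the last term of \eqref{eq:key} is never positive, so $\beta\int_0^S\|\nabla\ell(\theta_s)\|^2\,\ud s\le2B$. \qed

\section{Mathematical supplements}\label{app:supp}

\subsection{Necessity of the setting and sharpness of the exponent}\label{app:examples}

\paragraph{The stationary law.}
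Suppose that $L_{\theta_0}\nu=0$ for a law $\nu\ne\pi_{\theta_0}$, at a point where $\nabla\ell(\theta_0)\ne0$. Choose $x$ with $\nu(x)\ne\pi_{\theta_0}(x)$ and set
\[
\Gamma(q,\theta):=\nabla\ell(\theta)-\frac{q(x)-\pi_\theta(x)}{\nu(x)-\pi_{\theta_0}(x)}\,\nabla\ell(\theta_0).
\]
Then $\Gamma(\pi_\theta,\theta)=\nabla\ell(\theta)$, and Assumption~\ref{asm:gamma} holds by Pinsker's inequality $|q(x)-q'(x)|^2\le\KL(q\|q')/2$. Yet $(\nu,\theta_0)$ is a constant solution of \eqref{eq:flow} with nonzero gradient. So \eqref{eq:stationary} cannot be dropped.

\paragraph{The lower bound on the loss.}
Take $p=1$, let $\pi_\theta$ and $L_\theta$ be independent of $\theta$, and let $\Gamma(q,\theta)=\ell'(\theta)$. For $\ell(\theta)=\theta$, the average squared gradient equals $1$ for all $S$.

\paragraph{The exponent.}
In the same example, take instead a smooth $\ell\ge0$ equal to $\theta^{-r}$ on $[1,\infty)$, where $r>0$, and start from $\theta_0=1$. Then $\theta_s^{r+2}=1+r(r+2)\int_0^s\beta_t\,\ud t$ is of order $\sqrt s$. The average of $\ell'(\theta_s)^2$ is thus of order $S^{-(r+1)/(r+2)}$, and this exponent tends to $1/2$ as $r\to0$.

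\subsection{Policy gradients for concrete score}

Theorems~3.1 and~3.2 of \citet{zb} bound the error made by substituting learned scores for exact ratios in the policy gradient. Their plug-in argument can be done once for both. Let $q_\theta>0$ be the model law at a fixed denoising time, let $|R|\le R_{\max}$ be the reward, and let $J(\theta):=-\sum_xq_\theta(x)R(x)$. Write $r^\theta_{xy}:=q_\theta(y)/q_\theta(x)$ for the exact ratio and $s^\theta_{xy}>0$ for the learned score. Both of their estimators have the form
\[
\widehat g:=\sum_{x\ne y}q_\theta(x)q_\theta(y)R(x)\,w_{xy}\,\nabla_\theta\log s^\theta_{xy}.
\]
The \texttt{REINFORCE} estimator has $w_{xy}=1$. The importance sampling estimator has $w_{xy}=(r^\theta_{xy}/s^\theta_{xy})(s^{\old}_{xy}/r^{\old}_{xy})$.

\begin{prop}
Suppose that $\|\nabla_\theta\log(s^\theta_{xy}/r^\theta_{xy})\|\le\delta$ for all $\theta$ and $x\ne y$. Then the first estimator satisfies $\|\widehat g-\nabla J\|\le R_{\max}\delta$. If also $|\log(s^\theta_{xy}/r^\theta_{xy})|\le\delta$ and $\|\nabla_\theta\log s^\theta_{xy}\|\le G$ for all $\theta$ and $x\ne y$, then the second satisfies
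\[
\|\widehat g-\nabla J\|\le R_{\max}\big(\delta+(e^{2\delta}-1)G\big).
\]
\end{prop}

\begin{proof}
Since $\sum_y\nabla_\theta q_\theta(y)=0$ and $r^\theta_{xx}=1$, we have $\sum_{y\ne x}q_\theta(y)\nabla_\theta\log r^\theta_{xy}=-\nabla_\theta\log q_\theta(x)$. Hence
\[
\widehat g-\nabla J=\sum_{x\ne y}q_\theta(x)q_\theta(y)R(x)\Big[\nabla_\theta\log(s^\theta_{xy}/r^\theta_{xy})+(w_{xy}-1)\nabla_\theta\log s^\theta_{xy}\Big].
\]
The weights $q_\theta(x)q_\theta(y)$ sum to at most $1$. The quantity $|w_{xy}-1|$ is zero in the first case and at most $e^{2\delta}-1$ in the second.
\end{proof}

For $\delta\le1$, the range treated in the original proof, the second bound is at most $R_{\max}(1+(e^2-1)G)\delta$. No bound on the policy ratio is needed. A bound linear in $\delta$ cannot hold for all $\delta\ge1$. To see this, take two states, $q_\theta$ uniform, $R=1$ and $\log s^\theta_{xy}=\delta\sin(\theta/\delta)$, so that $G=1$. At $\theta=0$, with $\sin(\old/\delta)=1$, the error is $e^\delta/2$.

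\end{document}
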